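# Limits of Overrelaxation in the Modified SOR-Like Method for Absolute Value Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far the convergence theory of the modified SOR-like method of Li and Wu for $Ax-|x|=b$ can be improved. Let $A$ be symmetric, with least eigenvalue $\lambda>1$ and diagonal entries at most $d$. We prove that convergence for all right-hand sides and initial vectors forces $d^2t^4+(d-\lambda)^2t^2>1$, where $t=(2-\omega)/\omega$. This bound is exact when $d/\lambda$ exceeds an absolute constant. If $A$ is also consistently ordered with constant diagonal, the worst-case convergence factor exceeds $\|A^{-1}\|^2$ for every $\omega$, and the exponent 2 is best possible. If, in addition, the off-diagonal part of $A$ is singular, we obtain the convergence factor and the optimal parameter in closed form.

## 1. Introduction

This paper concerns the absolute value equations (AVE)
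$$Ax-|x|=b,\qquad A\in\mathbb R^{n\times n},\quad b\in\mathbb R^n. \tag{1}$$
If $\nu=\|A^{-1}\|<1$, then (1) has a unique solution for every $b$ [1], and the Picard iteration [2]
$$x^{(k+1)}=A^{-1}\big(|x^{(k)}|+b\big)$$
multiplies the error norm by at most $\nu$ at each step.

Ke and Ma [3] put $y=|x|$ and applied block overrelaxation to the pair $(x,y)$. The parameter of their SOR-like method was studied in [4–6]. In particular, the error bound in [6] is minimized at $\omega=1$, which is the Picard iteration.

These methods solve a system with $A$ at every step. To avoid this, Li and Wu [7] split $A=D-L-U$ into diagonal, strictly lower and strictly upper triangular parts, and proposed the modified SOR-like method
$$\begin{aligned}(D-\omega L)x^{(k+1)}&=\big((1-\omega)D+\omega U\big)x^{(k)}+\omega\big(y^{(k)}+b\big),\\ y^{(k+1)}&=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|,\end{aligned} \tag{2}$$
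with $\omega>0$. Let $\mathcal L_\omega=(D-\omega L)^{-1}((1-\omega)D+\omega U)$, $s=\|\mathcal L_\omega\|$ and $v=\|(D-\omega L)^{-1}\|$. They proved that (2) converges if
$$|1-\omega|s<1,\qquad \omega^2v<(1-|1-\omega|)(1-s). \tag{3}$$
The later theory of relaxed splittings [8, Corollary 2] gives the same condition when specialized to (2). In [7], $\omega$ is chosen by experiment.

Suppose that $|a_{ii}|\le d$. Since $s\ge|1-\omega|$ and $v\ge1/d$, condition (3) never reaches beyond $\omega=2/(1+d^{-1/2})$. For linear systems, Kahan's restriction $\omega<2$ is the only one for positive definite matrices, and Young's parameter gives a square-root speed-up for consistently ordered ones [9]. We find the corresponding limits for (2), in the worst case over $b$ and the initial vectors.

* For every real matrix with nonzero diagonal, convergence with $\omega>1$ forces $2-\omega>1/(8d)$ (Theorem 1).
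* For symmetric matrices with least eigenvalue $\lambda>1$, we give an explicit upper limit for $\omega$, equal to $2-2/d+O(d^{-2})$ for fixed $\lambda$ (Theorem 2). It is exact when $d/\lambda$ is large enough (Example 1).
* If such a matrix has constant diagonal, no parameter halves the Picard bound on the sum of the errors (Corollary 1).
* If it is also consistently ordered, no parameter gives a convergence factor of $\nu^2$ or less (Theorem 3). If its off-diagonal part is moreover singular, we find the exact factor and the optimal parameter (Theorem 4). After a diagonal scaling, this covers the first test matrix of [7].

The following terminology is used. The norm $\|\cdot\|$ is Euclidean, $\rho(\cdot)$ is the spectral radius, and a *signature* is a diagonal matrix with diagonal entries $\pm1$. We always assume that $D$ is nonsingular and that (1) has a unique solution $x^*$ for every $b$. Put
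$$e_k=(e_k^x,e_k^y)=\big(x^{(k)}-x^*,\;y^{(k)}-|x^*|\big),\qquad t=\frac{2-\omega}{\omega}.$$
The method is *convergent* if $e_k\to0$ for all $b$, $x^{(0)}$ and $y^{(0)}$. Its *convergence factor* is
$$R(\omega)=\sup_{b,\,x^{(0)},\,y^{(0)}}\ \limsup_{k\to\infty}\|e_k\|^{1/k}.$$
Solutions with zero components are included.

Section 2 contains the bounds and their proofs, Section 3 gives examples, and Section 4 concludes.

## 2. Bounds for the Modified SOR-Like Iteration Method

For a signature $S$, let $T_S\in\mathbb R^{2n\times2n}$ be the iteration matrix obtained from (2) by replacing $|x^{(k+1)}|$ with $Sx^{(k+1)}$. Block elimination gives
$$\det(zI-T_S)=\frac{\det\big[(z+\omega-1)\big((z+\omega-1)D-\omega(zL+U)\big)-\omega^2zS\big]}{\det D}. \tag{4}$$
In particular, $\det T_S=(1-\omega)^{2n}$ and
$$\det(I+T_S)=\frac{\omega^{2n}}{\det D}\det\big(t^2D+t(U-L)+S\big). \tag{5}$$

**Lemma 1.** *Let $z$ be an eigenvalue of some $T_S$. If $|z|<1$, then $R(\omega)\ge|z|$. If $|z|\ge1$ and $\omega\ne1$, the method is not convergent. Hence convergence requires $\omega<2$, and for $\omega\ne1$ it requires (5) to be positive for every $S$.*

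**Proof.** Choose $b$ so that $x^*=S(1,\dots,1)^T$. Then $e_{k+1}=T_Se_k$ whenever $e_k$ is small. If $|z|<1$, take for $e_0$ a small nonzero real or imaginary part of an eigenvector for $z$. This gives $R(\omega)\ge|z|$.

If $|z|\ge1$, then $\{e:T_S^ke\to0\}$ is a proper subspace, and every error sequence that tends to zero eventually enters it. For $\omega\ne1$, one step of (2) has a Lipschitz inverse: solve the second equation for $y^{(k)}$, and then the first for $x^{(k)}$. So the initial vectors that lead to convergence form a null set.

The last assertion follows from $\det T_S=(1-\omega)^{2n}$ and the fact that $\det(I+T)>0$ for real $T$ with $\rho(T)<1$. ∎

We now average (5) over signatures. This is closely related to Rump's determinant bound for the sign-real spectral radius [10].

**Theorem 1.** *Let $A\in\mathbb R^{n\times n}$ and $\bar d=|\det D|^{1/n}$. If the method is convergent and $\omega>1$, then*
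$$\omega^2/\bar d<(2-\omega)\min\{1+\rho(\mathcal L_\omega),\,8\}. \tag{6}$$

**Proof.** Let $S$ be a uniformly random signature. Since (4) is affine in each diagonal entry of $S$,
$$\mathbb E\det(zI-T_S)=(z+\omega-1)^n\det(zI-\mathcal L_\omega). \tag{7}$$
By Lemma 1, (5) is always positive. Therefore
$$(2-\omega)^n\det(I+\mathcal L_\omega)=\mathbb E\det(I+T_S)>\big|\mathbb E[\det S\,\det(I+T_S)]\big|=\omega^{2n}/\bar d^{\,n}.$$
Clearly $\det(I+\mathcal L_\omega)\le(1+\rho(\mathcal L_\omega))^n$. Also, $\rho(T_S)<1$ for all $S$, so (7) gives $|\det(zI-\mathcal L_\omega)|\le4^{2n}/2^n=8^n$ on $|z|=3$. The maximum principle extends this bound to $z=-1$. ∎

Compare (6) with (3). For $\omega>1$, the sufficient inequality $\omega^2v<(2-\omega)(1-s)$ has the necessary counterpart $\omega^2/\bar d<(2-\omega)(1+s)$.

For symmetric matrices, biased signs give a finer bound. For $d>1$ and $\beta\ge0$, let $\gamma(\beta)$ be the positive root of
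$$d^2\gamma^4+\beta^2\gamma^2=1.$$
Since $1+(d-1)^2<d^2$, we have
$$1/d<\gamma(\beta)\le d^{-1/2}\qquad(0\le\beta\le d-1). \tag{8}$$

**Theorem 2.** *Let $A$ be symmetric, with least eigenvalue $\lambda>1$ and all $a_{ii}\le d$. If the method is convergent, then*
$$\omega<\frac{2}{1+\gamma(d-\lambda)}. \tag{9}$$

**Proof.** By Lemma 1, $t>0$. Put $\theta=dt^2$. We must show that $\theta^2+t^2(d-\lambda)^2>1$, so we may assume $\theta\le1$. Since $d\ge\lambda>1$, we then have $t<1$ and $\omega>1$. Let
$$X=t(dI-D)-(U-L),\qquad \bar\xi=|\det X|^{1/n}.$$
As $U-L$ is skew-symmetric, $X+X^T$ is positive semidefinite. By Lemma 1 and (5),
$$f(S):=\det(\theta I-tX+S)>0\quad\text{for every signature }S.$$

We first prove that
$$t^2\bar\xi^{\,2}>1-\theta^2. \tag{10}$$
For $\theta=1$, this follows from $f(-I)>0$. For $\theta<1$, choose the signs in $S$ independently, each with mean $-\theta$. Linearity of the determinant in each row gives
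$$\mathbb Ef(S)=\det(-tX),$$
$$\mathbb E[\det S\,f(S)]=\mathbb E\det\big(S(\theta I-tX)+I\big)=\det\big((1-\theta^2)I+\theta tX\big).$$
Because $f>0$ and $\det S$ takes both signs, the first quantity exceeds the modulus of the second. The eigenvalues $\xi_j$ of $X$ have nonnegative real parts. Hence
$$t^2\bar\xi^{\,2}>\prod_{j=1}^n\big((1-\theta^2)^2+\theta^2t^2|\xi_j|^2\big)^{1/n}\ge(1-\theta^2)^2+\theta^2t^2\bar\xi^{\,2},$$
where the last step is superadditivity of the geometric mean. Rearranging and dividing by $1-\theta^2$ gives (10).

It remains to show that $\bar\xi\le d-\lambda$. The matrix $H=(1-t)(dI-D)+A-\lambda I$ is positive semidefinite, and
$$X+H=(d-\lambda)I-2U$$
is triangular. If a real matrix $Y$ has positive definite symmetric part, then for every real vector $u$,
$$\det(Y+uu^T)=(1+u^TY^{-1}u)\det Y\ge\det Y>0.$$
Write $H$ as a sum of matrices $uu^T$, add them one at a time to $X+\varepsilon I$, and let $\varepsilon\downarrow0$. This gives $0\le\det X\le\det(X+H)=(d-\lambda)^n$. ∎

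Theorem 2 limits the speed of the method, whatever the ordering of the unknowns.

**Corollary 1.** *Let $A$ be symmetric with $D=dI$ and least eigenvalue $\lambda=1/\nu>1$, and let the method be convergent. Then there are $b$, $x^{(0)}$ and $y^{(0)}=|x^{(0)}|$ such that $\|e_k^x\|\le\|e_0^x\|$ for all $k$ and*
$$\sum_{k\ge0}\|e_k^x\|>\frac{\|e_0^x\|}{2(1-\nu)}.$$

For the Picard iteration, this sum is always at most $\|e_0^x\|/(1-\nu)$.

**Proof.** Choose $b$ with $x^*>0$, and take $e_0=(u,u)$, where $Au=\lambda u$ and $u\neq0$ is small. The matrix $T_I$ is the SOR matrix of the positive definite quadratic form
$$(e^x)^T(A-I)e^x+\|e^x-e^y\|^2.$$
For $0<\omega<2$, SOR converges and does not increase this form [9]. Hence $e_k=T_I^ke_0$ and $\|e_k^x\|\le\|u\|$.

Let $\Sigma_x=\sum_{k\ge0} e_k^x$ and $\Sigma_y=\sum_{k\ge0} e_k^y$. Summing the error equations gives
$$A\Sigma_x-\Sigma_y=(D/\omega-L)u,\qquad \Sigma_y-\Sigma_x=(1/\omega-1)u.$$
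Add these and multiply by $u^T$. Since $u^TLu=\frac12(d-\lambda)\|u\|^2$, we get
$$(\lambda-1)u^T\Sigma_x=\tfrac12\big(t(d+1)+\lambda-1\big)\|u\|^2.$$
By (8) and (9), $t>1/d$. So the right side exceeds $\lambda\|u\|^2/2$, and the claim follows. ∎

For the rest of this section we make the following assumption.

**(H)** The matrix $A=dI-B$, where $B=L+U$, is symmetric with least eigenvalue $\lambda=1/\nu>1$. It is *consistently ordered*: there are integers $\ell_i$ such that $\ell_i=\ell_j+1$ whenever $i>j$ and $a_{ij}\ne0$.

With $\Lambda=\operatorname{diag}(\ell_i)$, we then have
$$\zeta L+\zeta^{-1}U=\zeta^{\Lambda}B\zeta^{-\Lambda}\qquad(\zeta\neq0). \tag{11}$$
Taking $\zeta=-1$ shows that the spectrum of $B$ is symmetric about zero, so $\|B\|=d-\lambda$. Let $\beta_0$ be the least modulus of an eigenvalue of $B$, and put $\gamma=\gamma(\beta_0)$. Let $a$ be the positive root of
$$da^2-(d-\lambda)a=1.$$
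Then $\gamma\le d^{-1/2}\le a<1$. Denote
$$\omega_*=\frac{2}{1+\sqrt{1-a^2+\gamma^2}},\qquad R_*=\bigg(\frac{a+\gamma}{1+\sqrt{1-a^2+\gamma^2}}\bigg)^2, \tag{12}$$
$$\varrho_\omega=\begin{cases}\frac12\Big(\omega a+\sqrt{\omega^2a^2-4(\omega-1)}\Big),&0<\omega\le\omega_*,\\[4pt] \frac12\Big(\omega\gamma+\sqrt{\omega^2\gamma^2+4(\omega-1)}\Big),&\omega_*\le\omega<2.\end{cases}$$
Formulas (12) have the classical form for linear SOR with Jacobi eigenvalues in an ellipse [9, Chapter 6]. The task here is to identify the semiaxes $a$ and $\gamma$, and to show that they govern the nonlinear iteration.

**Theorem 3.** *Let (H) hold. For $\omega\ge2/(1+\gamma)$, the method is not convergent. For $0<\omega<2/(1+\gamma)$,*
$$R(\omega)\ge\varrho_\omega^2\ge R_*>\nu^2,$$
*and $\varrho_\omega^2=R_*$ if and only if $\omega=\omega_*$.*

**Proof.** By Lemma 1, assume $\omega<2$. Put $w=w(\zeta)=(\zeta^2+\omega-1)/(\omega\zeta)$. By (4) and (11), $\zeta^2\neq0$ is an eigenvalue of $T_S$ exactly when
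$$\det(dw^2I-wB-S)=0. \tag{13}$$
For $S=I$, one root is $w=a$.

Next take $S=(-1)^\Lambda$ and $w=i\gamma$. Since $SB=-BS$, we have $(wB+S)^2=I-\gamma^2B^2$, and this matrix has the eigenvalue $1-\gamma^2\beta_0^2=(dw^2)^2$. Thus $dw^2$ is an eigenvalue of $wB+S$ or of $-(wB+S)=S(wB-S)S$. So $w=i\gamma$ solves (13) for $S$ or for $-S$.

Write
$$w(\varrho e^{i\phi})=P\cos\phi+iQ\sin\phi,\qquad P=\frac{\varrho^2+\omega-1}{\omega\varrho},\quad Q=\frac{\varrho^2-\omega+1}{\omega\varrho}.$$
We have $P^2-Q^2=1-t^2$. For $\varrho^2\ge|\omega-1|$, both $P$ and $Q$ are nonnegative and strictly increasing in $\varrho$. The point $\varrho_\omega$ lies in this range, and there
$$P=a,\ Q\ge\gamma\quad(\omega\le\omega_*),\qquad\quad P\ge a,\ Q=\gamma\quad(\omega\ge\omega_*). \tag{14}$$
Both $P=a$ and $Q=\gamma$ hold exactly when $\omega=\omega_*$. By (14), $\varrho_\omega^2$ or $-\varrho_\omega^2$ is an eigenvalue of some $T_S$. At $\varrho=1$ we have $P=1>a$ and $Q=t$, so $\varrho_\omega<1$ if and only if $t>\gamma$. Lemma 1 now gives the nonconvergence statement and the first inequality.

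Let $\psi(\varrho)=(1+\varrho^2)a+(1-\varrho^2)\gamma-2\varrho$. This function decreases strictly on $[0,1]$ and vanishes at $\sqrt{R_*}$. The identity
$$(1+\varrho^2)P+(1-\varrho^2)Q=2\varrho$$
and (14) give $\psi(\varrho_\omega)\le0$ when $\varrho_\omega<1$, with equality exactly at $\omega_*$. This proves the second inequality and its equality case.

Finally, $da=d-\lambda+1/a$ gives $1-a<(\lambda-1)/d$. Together with $\gamma>1/d$, this yields
$$\lambda^2\psi(1/\lambda)=(\lambda-1)^2+(\lambda^2-1)\gamma-(\lambda^2+1)(1-a)>\frac{(\lambda-1)^2(d-\lambda)}{d}\ge0.$$
Hence $\sqrt{R_*}>\nu$. ∎

The matrices $T_S$ alone do not give a matching upper bound, because the signs of the iterates may change forever. For this we use Zames–Falb multipliers [11] with exponential weights, as in [12]. The complementarity of positive and negative parts allows a larger class of multipliers, an idea that is also used for ReLU systems in [13]. We prove the version needed here.

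**Lemma 2.** *Let (H) hold, let $\varrho>0$ and $\kappa_1,\kappa_2\ge0$, and put*
$$M(\phi)=1+\sum_{j=1}^2\kappa_j(1-e^{-2ij\phi}).$$
*Suppose that for every $\phi$ and every eigenvalue $\beta$ of $B$, the number $g=w(dw-\beta)$ with $w=w(\varrho e^{i\phi})$ satisfies*
$$(|g|^2-1)\operatorname{Re}M+2\operatorname{Im}g\,\operatorname{Im}M>0. \tag{15}$$
*Then no sequence generated by (2) has $\limsup\|e_k\|^{1/k}=\varrho^2$.*

**Proof.** Suppose that the upper limit equals $r_0=\varrho^2$. Put
$$u_k=|x^{(k)}|-|x^*|,\qquad p_k=e_k^x+u_k,\qquad q_k=e_k^x-u_k.$$
Fix an index $N$, and take $r>r_0$ close to $r_0$. The positive constants $C$ and $\delta$ below do not depend on $N$ or $r$. For a vector sequence $f$ and $\zeta=\sqrt r\,e^{i\phi}$, define
$$\hat f=\zeta^{-\Lambda}\sum_{k\ge0}f_{N+k}\zeta^{-2k},\qquad \|f\|_r^2=\sum_{i}\sum_{k\ge0}r^{-\ell_i-2k}f_{N+k,i}^2.$$
These series converge for all the sequences above, and $\|f\|_r^2$ is the mean of $\|\hat f\|^2$ over $\phi$. Transforming the error equations of (2) and using (11), we obtain
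$$\hat e^y=\zeta(dwI-B)\hat e^x+O(\|e_N\|),\qquad \hat u=w(dwI-B)\hat e^x+O(\|e_N\|).$$

Let $J$ be the mean of $\operatorname{Re}(M\hat q^*\hat p)$ over $\phi$. The left side of (15) equals $-\operatorname{Re}[M(1+g)(1-\bar g)]$. By compactness, it stays uniformly positive for $r$ near $r_0$. Expanding in an orthonormal eigenbasis of $B$ therefore gives
$$J\le-2\delta\|e^x\|_r^2+C\|e_N\|^2. \tag{16}$$

To bound $J$ from below, consider one coordinate and omit its index. Then
$$\pi_k:=p_kq_k=2\big(|x^{(k)}x^*|-x^{(k)}x^*\big),\qquad 0\le\pi_k\le\min\{(e_k^x)^2,\;4|x^*||e_k^x|\}.$$
If $x^*\ge0$, then $q_l\le0$, and $q_l\ne0$ only when $p_l$ takes its least possible value $-2x^*$. Hence $p_kq_l\le\pi_l$ for all $k,l$. If $x^*<0$, then $p_k\ge0$, and $p_k\neq0$ only when $q_k$ takes its greatest possible value $-2x^*$. Hence $p_kq_l\le\pi_k$ for all $k,l$.

Let $\Pi=\sum_{i,k}r^{-\ell_i-2k}\pi_{N+k,i}$. Parseval's identity and these inequalities give
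$$\begin{aligned}J&=\Pi+\sum_{j=1}^2\kappa_j\Big(\Pi-\sum_{i,k}r^{-\ell_i-2k-j}p_{N+k,i}\,q_{N+k+j,i}\Big)\\&\ge\sum_{j=1}^2\kappa_j\big(1-\max\{r^j,r^{-j}\}\big)\Pi\ \ge\ -C|r-1|\,\Pi.\end{aligned}$$
There are three cases.

* If $r_0<1$, the iterates converge, so $\Pi=0$ for large $N$.
* If $r_0=1$, then $\Pi\le\|e^x\|_r^2$ gives $J\ge-\delta\|e^x\|_r^2$ for $r$ close to 1.
* If $r_0>1$, then $\pi_k\le4|x^*||e_k^x|$ and $\sum_k r_0^{-2k}<\infty$ give $J\ge-\delta\|e^x\|_r^2-C$.

Put $E_k=\|e_k\|^2$ in the first two cases and $E_k=\|e_k\|^2+1$ in the third. By (16), $\|e^x\|_r^2\le CE_N$ for all large $N$. The first equation of (2) gives $\|e_k^y\|\le C(\|e_k^x\|+\|e_{k+1}^x\|)$. Letting $r\downarrow r_0$, we find
$$\sum_{k\ge N}r_0^{-2k}E_k\le Cr_0^{-2N}E_N\quad\text{for all large }N.$$
Thus each tail of this series is at most $1-1/C$ times the preceding one. It follows that $\limsup\|e_k\|^{1/k}<r_0$, a contradiction. ∎

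**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let (H) hold, and suppose that either*

*(a) $B$ is singular, so that $\gamma=d^{-1/2}$; or*

*(b) $\beta_0=d-\lambda$ and $d\ge C_0\lambda$.*

*Then the method is convergent if and only if $0<\omega<2/(1+\gamma)$. On this interval, $R(\omega)=\varrho_\omega^2$. The unique optimal parameter is $\omega_*$, and $R(\omega_*)=R_*$.*

**Proof.** By Theorem 3, it suffices to show that $R(\omega)\le\varrho_\omega^2$ on the stated interval. The iteration map is Lipschitz, so $\limsup\|e_k\|^{1/k}$ is finite. Hence it suffices to verify the hypothesis of Lemma 2 for each $\varrho>\varrho_\omega$. For such $\varrho$, we have $P>a$ and $Q>\gamma$.

Whenever $|w|>a$,
$$|g|\ge|w|\big(d|w|-(d-\lambda)\big)>1. \tag{17}$$
If $Q\ge P$, this holds for all $\phi$, and we take $\kappa_1=\kappa_2=0$. From now on, let $P>Q$.

Put $c=\cos\phi$, $\kappa_1=\kappa$ and $\kappa_2=\mu\kappa$. Since $\operatorname{Im}g=Q(2dPc-\beta)\sin\phi$, the left side of (15) is
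$$|g|^2-1+2\kappa(1-c^2)(1+4\mu c^2)\Phi(c),$$
where
$$\Phi(c)=|g|^2-1+2QK(c)(2dPc-\beta),\qquad K(c)=c\,\frac{1-2\mu+4\mu c^2}{1+4\mu c^2}.$$
By (17), $|g|>1$ near $c=\pm1$. So a large $\kappa$ works, provided that some $\mu\ge0$ makes $\Phi>0$ on $[-1,1]$ for every eigenvalue $\beta$.

*Case (a).* Here $dQ^2>1$. Take $\mu=0$ and put $\eta=dPc-\beta$. Using $|w|\ge Q$ and $P>Q$, we get
$$\begin{aligned}\Phi&=|w|^2\big(\eta^2+d^2Q^2(1-c^2)\big)-1+2Qc(dPc+\eta)\\&\ge(Q\eta+c)^2+d^2Q^4(1-c^2)+2dQ^2c^2-1-c^2>0.\end{aligned}$$

*Case (b).* The eigenvalues of $B$ are $\pm(d-\lambda)$. Since $\Phi$ is unchanged by $(c,\beta)\mapsto(-c,-\beta)$, we may take $\beta=d-\lambda$. Put
$$V=Q\beta,\qquad \tau=dPQ,\qquad Z(c)=Pc(\beta-dPc).$$
We have $\tau>V$, because $dP>da>\beta$. Direct expansion gives
$$|g|^2=\big(Z-dQ^2(1-c^2)\big)^2+V^2(1-c^2). \tag{18}$$
If $V\ge2$, take $\mu=0$. Then
$$\Phi\ge2V(1-c^2)-1+4Vc^2-2Vc\ge\tfrac32V-1>0.$$

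Now let $V<2$, and put $\varepsilon=\lambda/d\le1/C_0$. All implied constants below are absolute. We have $1/d<\varepsilon$, $Q=O(1/d)$ and $1-\varepsilon<P\le\sqrt{1+Q^2}$. Hence $P=1+O(\varepsilon)$ and $\tau=V+O(\varepsilon)$. Also, $Q>1/d$ gives $V>1-\varepsilon$.

Choose $\mu=(1+\tau)/2$, so that $K'(0)=-\tau$ and $K(1)=(2+\tau)/(3+2\tau)$. By (18), $\Phi=Z^2+\Theta$, where
$$\begin{aligned}\Theta(c)={}&-2\tau c(V-\tau c)(1-c^2)+d^2Q^4(1-c^2)^2\\&+V^2(1-c^2)-1+2K(c)(2\tau c-V).\end{aligned}$$
The first two derivatives of $\Theta$ are $O(1)$ on $[-1,1]$. Since $Q>\gamma$,
$$\Theta(0)=d^2Q^4+\beta^2Q^2-1>0.$$
Moreover,
$$\Theta'(0)=-2\tau V+2\tau V=0,\qquad \Theta(1)=\frac{2V(2+V)}{3+2V}-1+O(\varepsilon)\ge\frac15-O(\varepsilon).$$
For small $\varepsilon$, there are therefore absolute constants $C_1,\delta_1>0$ such that $\Theta(c)>-C_1c^2$ on $[-1,1]$ and $\Theta>0$ on $[1-\delta_1,1]$. For $c\le1-\delta_1$ and sufficiently small $\varepsilon$,
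$$Z^2=c^2d^2P^2(1-\varepsilon-Pc)^2\ge\frac{\delta_1^2}{4\varepsilon^2}\,c^2\ge C_1c^2.$$
Thus $\Phi>0$ on $[-1,1]$ if $C_0$ is large enough. ∎

We also record the behavior near the solvability threshold. We have $(1-a)(da+1)=(\lambda-1)a$, and $\psi(\sqrt{R_*})=0$ can be written as
$$(1-\sqrt{R_*})^2+(1-R_*)\gamma=(1+R_*)(1-a).$$
Hence, for fixed $d$,
$$1-R_*\sim\frac{2(1-\nu)}{(d+1)\gamma}\qquad(\nu\uparrow1). \tag{19}$$

## 3. Examples

All numbers in this section are evaluated from the formulas above.

**Example 1** (sharpness). Let $\lambda>1$, $d\ge C_0\lambda$ and
$$A=\begin{pmatrix}d&\lambda-d\\ \lambda-d&d\end{pmatrix},$$
or take a direct sum of copies of this matrix. By Theorem 4(b), the method is convergent exactly when (9) holds. So Theorem 2 cannot be improved for any such pair $(d,\lambda)$.

Since $1/d<\gamma<1/(d-\lambda)$, the limit for $\omega$ is $2-2/d+O(d^{-2})$ for fixed $\lambda$. Condition (3) reaches at most $2-2/\sqrt d+O(1/d)$.

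For fixed $d>C_0$, (19) gives
$$\lim_{\lambda\downarrow1}\frac{\log R_*}{\log\nu}\ge\frac{2(d-1)}{d+1}.$$
Letting $d\to\infty$ shows that the exponent 2 in the bound $R(\omega)>\nu^2$ cannot be decreased.

**Example 2** (see [7, Example 1]). Let
$$A=\operatorname{tridiag}(-1.5I,\,F,\,-0.5I)\in\mathbb R^{m^2\times m^2},\qquad F=\operatorname{tridiag}(-1.5,\,8,\,-0.5)\in\mathbb R^{m\times m}.$$
A positive diagonal scaling commutes with $|\cdot|$, so the corresponding similarity preserves convergence and $R(\omega)$. One such similarity turns every nonzero off-diagonal entry into $-\sqrt3/2$. The resulting matrix satisfies (H) with $d=8$, and $B$ has the eigenvalues
$$\sqrt3\Big(\cos\frac{j\pi}{m+1}+\cos\frac{k\pi}{m+1}\Big),\qquad1\le j,k\le m.$$
These vanish for $j+k=m+1$, so Theorem 4(a) applies. For every $m$, the method is convergent exactly when
$$0<\omega<\frac{2}{1+8^{-1/2}}\approx1.4776.$$
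As $m\to\infty$, we have $a\to(\sqrt3+\sqrt{11})/8$. The limiting values are $\omega_*\approx1.0796$ and $R_*\approx0.2825$, compared with $R(1)\approx0.3983$.

**Example 3.** Let $W$ be the five-point Dirichlet Laplacian on an $m\times m$ grid in the natural ordering, with diagonal 4, and put $h=1/(m+1)$. Theorem 4(a) applies to both $h^{-2}W$ and $I+W$. As $h\to0$, (12) and (19) give
$$1-R_*\sim\big(\sqrt{4\pi^2-1}-1\big)h\quad\text{for }A=h^{-2}W,$$
$$1-R_*\sim\tfrac{2\sqrt5}{3}\pi^2h^2\quad\text{for }A=I+W.$$
In both cases $A-I$ has condition number of order $h^{-2}$. Young's order of convergence survives in the first case. In the second, no parameter attains it.

## 4. Conclusions

For symmetric matrices with least eigenvalue $\lambda>1$ and diagonal at most $d$, no convergence theorem for (2) that covers all right-hand sides and initial vectors can go beyond (9). This limit is exact when $d\ge C_0\lambda$. For consistently ordered matrices of this kind with constant diagonal, one step of (2) gains less, in the asymptotic worst case, than the guaranteed gain of two Picard steps. In the two cases of Theorem 4, formula (12) gives the worst-case optimal parameter.

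We have not computed $C_0$. The exact limit for $d<C_0\lambda$ and the exact convergence factor for general nonsingular $B$ remain open.
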